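\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage[utf8]{inputenc}

\renewcommand{\Re}{\mathbb{R}}
\newcommand{\Mob}{\mathcal{M}}
\newcommand{\pf}{\par\noindent{\bf Proof}. }
\newcommand{\fine}{$\hfill\Box$\par\medskip}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{Incremental training can visit exponentially many one-neuron local minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{quote}
\small
{\bf Abstract}. Incremental training tries to avoid the stationary points that a network inherits from smaller ones: it adds random neurons with zero outgoing weights, retrains, and repeats. We show that it can end at such a point in each of exponentially many stages. We consider $\tanh$ networks with one hidden layer and squared loss. For every $n$ and every bound on the width, we construct a training set of $P=O(n)$ samples in dimension $O(n)$ with the following property. However the width grows within the bound, and with a prescribed probability close to one, gradient flow ends each of the first $2^n$ stages at a local minimum in which all the hidden neurons have the same incoming weights. These minima explain almost none of the variance of the labels, although two neurons can explain almost all of it. The data are badly scaled, and we claim no bound on their bit size. Conversely, if the inputs are distinct and every stage descends to an exact stationary point, zero loss is reached almost surely within $2^{O(P^4)}$ stages.
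\end{quote}

\section{Introduction}
The loss function of a neural network has many stationary points that come from smaller networks. Fukumizu and Amari \cite{fa} showed that duplicating a neuron turns a stationary point into a manifold of stationary points, part of which may consist of local minima. These manifolds have since been studied in detail (\cite{dls2,ps,simsek,zhang}), and bad local minima are known to exist at arbitrarily large widths (\cite{dls1,ps,zim}).

\par\smallskip

De Santis, Liuzzi, Lucidi and Tronci \cite{dllt} extended the construction to deep networks and derived from it an incremental training algorithm (ITA). Once a network has been trained, ITA adds neurons with random incoming weights and zero outgoing weights, and trains again. The insertion preserves the loss but destroys stationarity. A descent method therefore cannot return to the stationary points generated by the network it started from.

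It is natural to ask how much more is true. Does ITA avoid the inherited stationary points altogether? Does it at least fit $P$ samples after about $P$ insertions? Some known results point in this direction. From width $P$ on, a shallow network has no spurious valleys or basins (\cite{lds,vbb}). In \cite[Proposition 4.2]{tiny} a related growing method is proved to reach zero error after at most $P$ insertions, for polynomial activations of high degree.

\par\medskip

We answer both questions in the negative, for the architecture, the activation, the loss and the random draws used in \cite{dllt}, with gradient flow as the descent method. Our main result (Proposition \ref{main}) is a training set with $P=O(n)$ samples on which, with high probability, each of the first $2^n$ stages ends at a copy of a \emph{one-neuron} local minimum. The loss decreases strictly at every stage, but the new neurons and the old ones always merge. The training set depends on the maximum width $H_{\max}$, which is arbitrary, and it works for every way of increasing the width up to $H_{\max}$. Thus ITA is still at a one-neuron local minimum at width $2^{\Omega(P)}$ if it adds one neuron at a time. If it doubles the width, as in the experiments of \cite{dllt}, the same is true at width $2^{2^{\Omega(P)}}$. The result also holds for gradient descent with a sufficiently small step.

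We then show that the worst case is no more than exponential in a power of $P$. For distinct inputs, any descent method that returns exact stationary points makes ITA reach zero loss, almost surely, in $2^{O(P^4)}$ stages (Proposition \ref{upper}). This second result is a short application of Khovanskii's theory.

\par\smallskip

That a single neuron can have exponentially many local minima was shown by Auer, Herbster and Warmuth \cite{ahw}. That result, like those quoted above, concerns the existence of minima. Here the algorithm itself has to pass through exponentially many of them, although all its new neurons start from the same small region. Our lower bound is thus closer in spirit to those for the simplex method \cite{km} and for Wolfe's method \cite{dhr}. It differs from the bound of \cite{du17} on the time needed to escape saddle points, since each of our stages is given infinite time. We know of no earlier superpolynomial lower bound on the number of stages of a network-growing method.

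Several tools are borrowed. A Chebyshev recursion is enforced by penalties, as in Nesterov's Chebyshev--Rosenbrock functions \cite{go}. We use the Lagrangian of a computation \cite{lecun}, with a penalty on its gradient \cite{dpg}. Monomials are produced by finite differences \cite{llps}. We also use a variant of the balancing law of \cite{dhl}, and a singular limit of Tikhonov type \cite{tik}, which we prove directly.

\par\smallskip

Section \ref{sec:2} fixes the notation and recalls the algorithm. Section \ref{sec:3} shows that convergence to a duplicated neuron is stable under perturbations. In Section \ref{sec:4} we obtain exponentially many stages in a model whose neurons have a single incoming parameter. In Section \ref{sec:5} we reproduce this model with functions that a $\tanh$ network can approximate on $O(n)$ samples. The two bounds are proved in Section \ref{sec:6}, and Section \ref{sec:7} contains some conclusions.

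\section{Network and Notation}\label{sec:2}
Let $\{(x^p,y^p)\}_{p=1}^P$ be a training set with distinct inputs $x^p\in\Re^d$ and labels $y^p\in\Re$. A network with $H$ hidden neurons and its empirical risk are
\[
f(x,\theta)=c+\sum_{j=1}^H a_j\tanh(w_j^Tx+b_j),\qquad
R_{emp}(\theta)=\frac1P\sum_{p=1}^P\big(f(x^p,\theta)-y^p\big)^2 .
\]
We denote by $V$ the variance of the labels, i.e.\ the risk of the best constant.

Given a one-neuron network $\theta^*=(c,A,w,b)$ and $\lambda\in\Re^H$ with $\sum_j\lambda_j=1$, the network $\gamma_\lambda(\theta^*)$ has output bias $c$ and neurons $(a_j,w_j,b_j)=(\lambda_jA,w,b)$. This is the mapping $\gamma$ of \cite{dllt,fa}. Step 6 of Algorithm \ref{ita} is their mapping $\alpha$.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\State {\bf Data}: a \emph{schedule} of widths $H_1<H_2<\dots<H_S\le H_{\max}$.
\State Draw all the parameters of a network of width $H_1$ independently from $U(0,1)$.
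\For{$i=1,\dots,S$}
\State Run a descent method from the current point until it converges (\emph{stage} $i$).
\If{$i<S$}
\State Add $H_{i+1}-H_i$ neurons with $a_j=0$ and with the components of $(w_j,b_j)$ drawn independently from $U(0,1)$.
\EndIf
\EndFor
\end{algorithmic}
\caption{ITA \cite{dllt}, with zero tolerances}
\label{ita}
\end{algorithm}

Unless we say otherwise, the descent method is gradient flow in all the parameters.

It is convenient to allow more general objective functions. A \emph{model} consists of a smooth vector function $g(\omega)$, a smooth scalar function $\Phi(\omega)$, a vector $g_0$ and a number $\Phi_0$. Here $\omega$ collects the incoming parameters of a neuron. For $\theta=(c,a_1,\omega_1,\dots,a_H,\omega_H)$ we set
\begin{equation}\label{model}
E(\theta)=\tfrac12\|G\|^2-c\,\Phi_0-\sum_ja_j\Phi(\omega_j),\qquad G=c\,g_0+\sum_ja_jg(\omega_j).
\end{equation}
Up to an additive constant, $R_{emp}$ has this form. With $F(\omega)=\Phi(\omega)-G^Tg(\omega)$, where $G$ is held fixed when $F$ is differentiated, we have
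\begin{equation}\label{grad}
\partial_cE=G^Tg_0-\Phi_0,\qquad \partial_{a_j}E=-F(\omega_j),\qquad \nabla_{\omega_j}E=-a_j\nabla F(\omega_j).
\end{equation}
We consider flows $\dot\theta=-\Mob\nabla E$, where $\Mob$ is a positive diagonal matrix whose entries for $c$ and for the $a_j$ equal a number $\mu$. A \emph{run} is a sequence of stages of such a flow, separated by insertions of neurons with $a_j=0$. During a stage, the neurons that have just been inserted are called \emph{new} and the others \emph{old}. In the first stage all neurons are new.

Two models are \emph{close} if $(g,\Phi,g_0,\Phi_0)$ are close in $C^2$ on a sufficiently large compact set. The letters $C$ and $\kappa$ denote positive constants, which may change from line to line and do not depend on the parameter that is being sent to zero.

\section{Attraction of the duplicated neurons}\label{sec:3}
A stationary point $\theta^*=(c^*,A^*,\omega^*)$ with $H=1$ is a \emph{stable neuron} if
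\[
A^*>0,\qquad \nabla^2F(\omega^*)\prec0,\qquad g_0\mbox{ and }g(\omega^*)\mbox{ are linearly independent}.
\]
A \emph{collapsed point} is a point $\gamma_\lambda(\theta^*)$ with $\theta^*$ a stable neuron and all $\lambda_j>0$. The local minimality of such points is known (\cite{dls2,fa}). We need a uniform form of their attraction.

\begin{proposition}\label{capture}
A collapsed point $\bar\theta$ is a local minimum of $E$. Fix $\mu,m_0>0$ and a neighbourhood $\mathcal U$ of $\bar\theta$. There is a neighbourhood $\mathcal U'$ of $\bar\theta$ such that, for every sufficiently close model and every $\Mob\succeq m_0I$, a trajectory that starts in $\mathcal U'$ stays in $\mathcal U$ and converges to a collapsed point of that model. If the model is not perturbed and $\mathcal U$ is small, the stable neuron of the limit is that of $\bar\theta$.
\end{proposition}
\pf
Write $a_j=\lambda_jA$ with $\sum_j\lambda_j=1$, and let $\zeta=(c,A,\omega_1,\dots,\omega_H)$. Since $\nabla F(\omega^*)=0$, the Hessian of $E$ with respect to $\zeta$ at $\bar\theta$ is the quadratic form
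\[
\Big\|\delta c\,g_0+\delta A\,g(\omega^*)+\sum_ja_jg'(\omega^*)\delta\omega_j\Big\|^2-\sum_ja_j\,\delta\omega_j^T\nabla^2F(\omega^*)\delta\omega_j ,
\]
which is positive definite. Hence, on a product of small balls in $\lambda$ and $\zeta$, the function $E$ is uniformly strongly convex in $\zeta$, and this remains true for close models.

The case $H=1$ shows that a close model has a unique stationary point $\theta'$ near $\theta^*$, and $\theta'$ is a stable neuron. By (\ref{grad}), all the points $\gamma_\lambda(\theta')$ are stationary. They have the same coordinate $\zeta'$ and the same value $E'$. Strong convexity gives
\begin{equation}\label{pl}
\kappa\|\zeta-\zeta'\|^2\le E-E'\le C\|\nabla E\|^2 ,
\end{equation}
which proves local minimality. Along the flow $-\dot E=\|\nabla E\|_\Mob^2:=\nabla E^T\Mob\nabla E$, so that
\[
-\frac{d}{dt}\sqrt{E-E'}\ \ge\ \kappa\|\nabla E\|_\Mob\ \ge\ \kappa\mu^{-1/2}\|\dot a\| .
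\]
The total variation of $a$ is therefore at most $C\sqrt{E(\theta(0))-E'}$. By (\ref{pl}), $\|\zeta-\zeta'\|$ satisfies a bound of the same form. If $\mathcal U'$ is small, the trajectory cannot leave $\mathcal U$, and $a$ converges. Finally, (\ref{pl}) shows that $E-E'$ decays exponentially, so $\zeta\to\zeta'$.
\fine

We say that a run is \emph{collapsing} if each of its stages converges to a collapsed point.

\begin{proposition}\label{persist}
Fix $\Mob$ and a schedule. A collapsing run remains collapsing under sufficiently small perturbations of the model, of the initial point and of the inserted neurons. The trajectories of its stages vary continuously, uniformly for $0\le t\le\infty$.
\end{proposition}
\pf
Each stage enters, in finite time, the set $\mathcal U'$ that Proposition \ref{capture} associates with its limit. We use continuous dependence up to that time and Proposition \ref{capture} afterwards, and we proceed by induction on the stages.
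\fine

\section{Adding neurons to a scalar model}\label{sec:4}
From now on we fix $n,H_{\max}\ge1$ and consider only the schedules with $S\le2^n$. They are finitely many, so every ``sufficiently small'' parameter can be chosen for all of them at once.

In the \emph{scalar model} we take $\omega=u\in\Re$, $g(u)=(k(u),0)$, $g_0=(0,1)$, $\Phi=\varphi$ and $\Phi_0=0$. The bias $c$ stays at $0$, every new neuron starts at $(a_j,u_j)=(0,0)$, and the entries of $\Mob$ for the $u_j$ equal $1$. We begin with $k(u)=u$. Setting $s=\sum_ja_ju_j$, the flow is
\begin{equation}\label{scalar}
\dot a_j=\mu\big(\varphi(u_j)-su_j\big),\qquad \dot u_j=a_j\big(\varphi'(u_j)-s\big).
\end{equation}
Let
\[
\rho(u)=\varphi(u)/u,\qquad \chi(u)=\varphi(u)-u\varphi'(u)=-u^2\rho'(u),\qquad Q_j=a_j^2-\mu u_j^2 .
\]
Direct computation gives
\begin{eqnarray}
\label{sdot}&&\dot s=\sum_j\Big[\mu u_j\big(\varphi(u_j)-su_j\big)+a_j^2\big(\varphi'(u_j)-s\big)\Big],\\
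\label{qdot}&&\dot Q_j=2\mu a_j\chi(u_j),\\
\label{energy}&&E=-\tfrac12s^2-\sum_ja_j\big(\varphi(u_j)-su_j\big).
\end{eqnarray}
A neuron at $u_j>0$ gains weight when $\rho(u_j)>s$. We will make $\rho$ a decreasing staircase with flat points $p_0>p_1>\cdots$. If the old neurons sit at $p_i$, a new neuron travels from $0$ to a point between $p_{i+1}$ and $p_i$. There it gains weight and raises $s$, until all the neurons slide to $p_{i+1}$.

We need this staircase to be cheap to compute. A \emph{short program} for $\varphi$ is a list of $J=O(n)$ assignments $v_l=P_l(u,v_1,\dots,v_{l-1})$ with $v_J=\varphi(u)$. Each $P_l$ is a real polynomial of degree at most $3$ with $O(1)$ monomials, and each $v_l$ occurs in $O(1)$ assignments. The implied constants are absolute.

\begin{proposition}\label{stair}
There are a polynomial $\varphi$ with a short program and points $1>p_0>p_1>\dots>p_m>0$, with $m\ge2^n$, such that, for $s_i=\rho(p_i)$:
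\begin{itemize}
\item[a)] $\varphi(0)>0$ and $s_0=0$;
\item[b)] $\chi\ge0$ on $[0,1]$, its zeros there are the $p_i$, and they have order exactly $4$;
\item[c)] $\varphi'>s_i$ on $[0,p_{i+1}]$, for $0\le i<m$.
\end{itemize}
In particular $s_0<s_1<\dots<s_m$ and $\varphi'(1)<0$.
\end{proposition}
\pf
Let $N=2^{n+3}$ and $M=N^4$, and let $h=1+T_N$, where $T_N$ is the Chebyshev polynomial of degree $N$. The zeros of $h$ in $[0,1]$ are double. They are $p_i=\cos((2i+1)\pi/N)$, for $0\le i\le m=N/4-1$. Moreover $h(0)=2$. For a small $\eta>0$ we set
\[
I(u)=\int_0^uh(t)^2dt,\qquad I_i=I(p_i),\qquad \varphi(u)=u\big(I_0^M-I(u)^M\big)+\eta\,h(u)^3 .
\]
Then $s_i=I_0^M-I_i^M$, and a) holds. Furthermore
\[
\chi=h^2\big[Mu^2I^{M-1}+\eta(h-3uh')\big].
\]
The function $h-3uh'$ is positive near $0$, and $u^2I^{M-1}$ is positive for $u>0$. So the bracket is positive on $[0,1]$ for small $\eta$, which proves b).

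It is enough to prove c) for $\eta=0$. Between $p_{i+1}$ and $p_i$ the function $h$ takes the value $2$, and $|h'|\le N^2$. Hence $I_i-I_{i+1}\ge2/N^2$. Since $I\le4$ on $[0,1]$, we get $I_{i+1}/I_i\le1-1/(2N^2)$. On $[0,p_{i+1}]$ we thus have
\[
\varphi'-s_i\ \ge\ I_i^M-8MI_{i+1}^{M-1}\ \ge\ I_i^{M-1}\Big[\frac{2}{N^2}-8N^4e^{-(N^4-1)/(2N^2)}\Big]>0,
\]
because $N\ge16$.

It remains to give the program. The identities $T_{2l}=2T_l^2-1$ and $T_{2l+1}=2T_lT_{l+1}-u$ compute $T_N$, $T_{N+1}$, $T_{2N}$ and $T_{2N+1}$ in $O(n)$ steps, and $T_{l-1}=2uT_l-T_{l+1}$. We obtain $I$ from
\[
h^2=\tfrac32+2T_N+\tfrac12T_{2N},\qquad \int_0^uT_l=\frac{T_{l+1}}{2(l+1)}-\frac{T_{l-1}}{2(l-1)}\quad(l\ge2\mbox{ even}),
\]
and $I^M$ by $4(n+3)$ squarings.
\fine

For $0\le i<m$, we call a state \emph{admissible at level $i$} if it has at most $H_{\max}$ neurons, at least one of them is new, and the old ones satisfy
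\[
u_j=p_i,\qquad a_j>0,\qquad Q_j>0,\qquad \sum_ja_j=s_i/p_i .
\]
At level $0$ there are no old neurons. In an admissible state $s=s_i$ and $E=-s_i^2/2$.

\begin{proposition}\label{entry}
Let $\mu$ be sufficiently small, depending only on $\varphi$ and $H_{\max}$. For each $i<m$ there is a time $t_i$ such that every solution of (\ref{scalar}) that starts from a state admissible at level $i$ has the following properties. On $[0,t_i]$ all the $u_j$ lie in $[0,1)$, the old neurons have $a_j>0$, and the new ones have $\dot a_j>0$. At time $t_i$, for all $j$,
\begin{equation}\label{open}
p_{i+1}<u_j<1,\qquad a_j>0,\qquad Q_j>0,\qquad s<s_{i+1},\qquad E<-s_i^2/2 .
\end{equation}
\end{proposition}
\pf
Let $F_i(u)=\varphi(u)-s_iu$. By Proposition \ref{stair}, there is $u^+\in(p_{i+1},p_i)$ such that $F_i$ and $F_i'$ are positive on $[0,u^+]$. The solution of
\begin{equation}\label{ref}
\frac{d\tilde a}{d\tau}=F_i(u),\qquad \frac{du}{d\tau}=\tilde aF_i'(u),\qquad \tilde a(0)=u(0)=0,
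\end{equation}
therefore reaches $u^+$ at a finite time $T$. We set $t_i=T/\sqrt\mu$. In the variables $\tau=\sqrt\mu\,t$ and $\tilde a=a_j/\sqrt\mu$, a new neuron obeys (\ref{ref}) with $s_i$ replaced by $s$.

Consider the largest initial part of $[0,t_i]$ on which three conditions hold: $|s-s_i|\le1$, the old neurons satisfy $|u_j-p_i|\le\mu^{1/4}$, and the new ones, in the rescaled variables, are within distance $1$ of the solution of (\ref{ref}). There the new weights are $O(\sqrt\mu)$, and the old ones change by $O(\sqrt\mu)$.

If $i=0$, this gives $s=O(\sqrt\mu)$. If $i\ge1$, the sum of the squares of the old weights is at least $(s_i/p_i)^2/(2H_{\max})$. By Proposition \ref{stair} b), the old neurons satisfy $\varphi'(u_j)-s_i=O(|u_j-p_i|^4)=O(\mu)$. Hence (\ref{sdot}) becomes
\[
\dot s=-\Big(\sum_{j\ \rm old}a_j^2\Big)(s-s_i)+O(\mu),
\]
and $s-s_i=O(\mu)$. It follows that the old neurons have $\dot u_j=O(\mu)$, so they move by $O(\sqrt\mu)$.

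In both cases Gronwall's inequality shows that the new neurons are within $O(\sqrt\mu)$ of the solution of (\ref{ref}). For small $\mu$ the three conditions thus hold strictly, and so they hold on all of $[0,t_i]$. The new neurons have $\dot a_j>0$ and $\dot u_j\ge0$ there.

By (\ref{qdot}), $Q_j$ does not decrease while $a_j>0$, and $Q_j>0$ prevents $a_j$ from vanishing. For a new neuron, $Q_j$ becomes positive at once because $\chi(0)>0$. Finally, $E$ decreases strictly because the initial state is not stationary. This proves (\ref{open}).
\fine

We fix such a $\mu$. The flat points $p_i$ are degenerate, so we now tilt the staircase by taking $\varphi_\delta(u)=\varphi(u)+\delta u^2$. This polynomial also has a short program.

\begin{proposition}\label{run}
There are $\delta,\sigma>0$ such that, in the scalar model with $\Phi=\varphi_\delta$ and $k(u)=\tanh(\sigma u)/\sigma$, the run of every schedule is collapsing. In every stage $a_j(t)>0$ and $|u_j(t)|<2$ for all $t\in(0,\infty]$.
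\end{proposition}
\pf
We first keep $k(u)=u$ and let $\delta\to0$. We have $\rho_\delta=\rho+\delta u$ and $\chi_\delta=\chi-\delta u^2$. For small $\delta$, the set $\{u\in[0,1]:\chi_\delta(u)\le0\}$ consists of intervals $J_0,\dots,J_m$ that shrink to $p_0,\dots,p_m$, and their endpoints are simple zeros of $\chi_\delta$. Let $p_i^\delta$ be the right endpoint of $J_i$, and let $s_i^\delta=\rho_\delta(p_i^\delta)=\varphi_\delta'(p_i^\delta)$. Since $\chi_\delta'=-u\varphi_\delta''$, we have $\varphi''_\delta(p_i^\delta)<0$. For $i\ge1$, the pair $(A,u)=(s_i^\delta/p_i^\delta,\,p_i^\delta)$ is therefore a stable neuron.

We prove by induction that, for small $\delta$, stage $i$ converges to a collapsed point with $u_j=p_i^\delta$, and with all the $Q_j$ bounded below by a positive constant independent of $\delta$. Consider stage $i+1$, with $i\ge0$. As $\delta\to0$, its initial states approach a compact set of states admissible at level $i$. By Proposition \ref{entry} and continuous dependence, the weights are positive on $(0,t_i]$, and (\ref{open}) holds at time $t_i$ with margins independent of $\delta$. In particular, for some $\kappa_0>0$,
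\begin{equation}\label{margin}
Q_j(t_i)\ge2\kappa_0,\qquad E(t)\le-s_i^2/2-\kappa_0\quad(t\ge t_i).
\end{equation}
Write $\bar p=p_{i+1}^\delta$ and $\bar s=s_{i+1}^\delta$. The rest of the induction step is divided into three parts. In the first two we consider times $t\ge t_i$ up to which all the $a_j$ have remained positive.

\par\medskip\noindent
Part a): confinement. We claim that
\[
\rho_\delta\le\bar s\quad\mbox{and}\quad\varphi_\delta'\le\bar s\qquad\mbox{on }[\bar p,1].
\]
Between $\bar p$ and $J_i$ this follows from $\chi_\delta\ge0$. From $J_i$ on we have $\rho_\delta\le s_i+o(1)$ and $\varphi_\delta'\le\rho_\delta+\delta$, which proves the claim. While all the $u_j$ lie in $[\bar p,1]$, formula (\ref{sdot}) then gives
\[
\frac{d}{dt}(\bar s-s)\ge-(\bar s-s)\sum_j(\mu u_j^2+a_j^2),
\]
so that $0<s<\bar s$. Consequently $\dot u_j>0$ at $u_j=\bar p$ and $\dot u_j<0$ at $u_j=1$. The $u_j$ thus remain in $[\bar p,1]$, and $\sum_ja_j\le\bar s/\bar p\le C$.

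\par\medskip\noindent
Part b): the weights stay positive. Let $\mathcal T$ be the set of times at which some $u_j$ lies in $J_0\cup\dots\cup J_i$, and let $\varrho=\max_j|\varphi_\delta(u_j)-su_j|$. At a time in $\mathcal T$ we have $s\le s_i+o(1)+C\varrho$. By (\ref{energy}),
\[
E\ge-s_i^2/2-o(1)-C\varrho .
\]
Comparing with (\ref{margin}), we get $\varrho\ge\kappa$, and hence $-\dot E\ge\mu\kappa^2$. Since $E$ is bounded, the measure of $\mathcal T$ is at most $C$. By (\ref{qdot}), $\dot Q_j\ge0$ outside $\mathcal T$ and $\dot Q_j\ge-C\delta$ on $\mathcal T$. For small $\delta$ we conclude that $Q_j\ge\kappa_0$. Therefore $a_j\ge\sqrt{\kappa_0}$ for all $t\ge t_i$.

\par\medskip\noindent
Part c): convergence. The trajectory is bounded, so it has a stationary limit point. At that point $\rho_\delta(u_j)=s=\varphi'_\delta(u_j)$, hence $\chi_\delta(u_j)=0$ for all $j$. Moreover $\varrho=0$, so the estimate of part b) shows that no $u_j$ lies in $J_0\cup\dots\cup J_i$. The only remaining zero of $\chi_\delta$ in $[\bar p,1]$ is $\bar p$. The limit point is thus a collapsed point, and the trajectory converges to it by Proposition \ref{capture}. This completes the induction.

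\par\medskip
Now fix $\delta$. As $\sigma\to0$, $\tanh(\sigma u)/\sigma\to u$ in $C^2$ on compact sets, and Proposition \ref{persist} applies. The weights remain positive: for small $t$ because the new neurons have $\dot a_j(0)=\mu\varphi(0)>0$, and afterwards by uniform convergence.
\fine

We fix $\delta$ and $\sigma$, and from now on we write $\varphi$ for $\varphi_\delta$ and $s=\sum_ja_jk(u_j)$. We also fix a number $s_{\max}$ larger than $|s|+1$ along all these runs.

\section{From the scalar model to a network}\label{sec:5}
The degree of $\varphi$ is exponential in $n$, so we cannot afford one sample for each of its monomials. We trade degree for variables.

\begin{proposition}\label{lagr}
There are a polynomial $\Psi(u,z)$, with $O(n)$ variables, $O(n)$ monomials and degree $O(1)$, and a polynomial curve $\bar z(u)$ with $\bar z(0)=0$, such that for $|u|\le2$
\[
\Psi(u,\bar z(u))=\varphi(u),\qquad\nabla_z\Psi(u,\bar z(u))=0,\qquad\nabla^2_z\Psi(u,\bar z(u))\prec0 .
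\]
\end{proposition}
\pf
Take a short program for $\varphi$, and set
\[
z=(v,\pi)\in\Re^{2J},\qquad \mathcal L(u,z)=v_J-\sum_{l=1}^J\pi_l\big(v_l-P_l(u,v)\big).
\]
The system $\nabla_z\mathcal L=0$ is solved by forward substitution for $v$ and then by backward substitution for $\pi$. Its solution $\bar z(u)$ is polynomial, and $\mathcal L(u,\bar z(u))=\varphi(u)$. The Hessian $\mathcal H=\nabla_z^2\mathcal L$ is invertible, because its $(\pi,\pi)$ block is zero and its $(\pi,v)$ block is triangular with $-1$ on the diagonal.

Let $\Psi=\mathcal L-\Lambda_1\|\nabla_z\mathcal L\|^2$. On the curve, its Hessian in $z$ is $\mathcal H-2\Lambda_1\mathcal H^2$, which is negative definite for $|u|\le2$ if $\Lambda_1$ is large. Every component of $\nabla_z\mathcal L$ has $O(1)$ monomials, so $\Psi$ has $O(n)$. Finally we translate $z$ so that $\bar z(0)=0$. This multiplies the number of monomials by $O(1)$.
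\fine

We now take the bias of the neurons into account. The parameters of a neuron will be
\[
\omega=(u,r),\qquad r=(\xi,b),\qquad \xi=(\xi_1,\xi_2,z),
\]
where $(u,\xi)\in\Re^d$ plays the role of the incoming weights and $d=O(n)$. For odd $l$ let
\[
\psi_l(b)=\tanh^{(l)}(b)/\tanh^{(l)}(0).
\]
This is an even function with $\psi_l(0)=1$. Given a polynomial in $(u,\xi)$ whose monomials all have odd degree, its \emph{lift} is obtained by multiplying each monomial of degree $l$ by $\psi_l(b)$. In Section \ref{sec:6}, lifts will be approximated by finite differences of $\tanh$. We also set
\[
\bar r(u)=(1,1,\bar z(u),0),\qquad k(u,b)=\frac{\tanh(b+\sigma u)-\tanh(b-\sigma u)}{2\sigma}.
\]
Note that $k$ is even in $b$, that $k(u,0)=k(u)$, and that $k(0,b)=0$.

\begin{proposition}\label{pot}
There are a number $\ell\in(0,1)$ and a lift $\Phi$ of a polynomial with $O(n)$ monomials and degree $O(1)$ such that:
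\begin{itemize}
\item[a)] for $|u|\le2$ and $|s|\le s_{\max}$, at the point $(u,\bar r(u))$ we have $\Phi=\varphi(u)$, $\nabla_r\Phi=0$ and $\nabla_r^2(\Phi-sk)\prec0$;
\item[b)] let $B=\Phi(0,\cdot)$ and $D={\rm diag}(\ell^2,\dots,\ell^2,1)$. If $\xi\in[0,\ell]^{d-1}$, $\xi_1>0$ and $b\in[0,1]$, then $B(\xi,b)>0$, and the solution of $\dot r=D\nabla B(r)$ that starts at $(\xi,b)$ converges to $\bar r(0)$.
\end{itemize}
\end{proposition}
\pf
Let $q=\xi_2-\xi_1^3$ and
\[
W(\xi_1,\xi_2)=\int_0^{\xi_1}(1-t^2)(1+9t^4)\,dt+3\xi_1^2(1-\xi_1^2)\,q-\xi_1q^2 .
\]
On $q=0$ we have $\nabla W=(1-\xi_1^2)(1,3\xi_1^2)$. So the gradient line of $W$ from the origin follows $q=0$ and converges to $(1,1)$. There $W>0$, and the Hessian in the coordinates $(\xi_1,q)$ is $\left(\begin{smallmatrix}-20&-6\\-6&-2\end{smallmatrix}\right)\prec0$.

Split $\Psi-\varphi(0)=\Psi_{\rm even}+\Psi_{\rm odd}$ according to the parity of the degree, and let $c_0=\varphi(0)/W(1,1)$. We define $\Phi$ as the lift of
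\[
c_0W+\frac{15\xi_1-10\xi_1^3+3\xi_1^5}{8}\,\Psi_{\rm even}+\big(1-(1-\xi_1^2)^3\big)\Psi_{\rm odd}-\Lambda_2\,\xi_1^2q^3 ,
\]
with $\Lambda_2$ large. All the monomials have odd degree and are divisible by $\xi_1$.

The last term serves to control the bias. The numbers $-\psi_l''(0)$ for $l=5,7,9,11$ are $17$, $496/17$, $1382/31$ and $43688/691$. Hence, at $(\xi_1,\xi_2,b)=(t,t^3,0)$, the second derivative in $b$ of the lift of $\xi_1^2q^3$ equals $d_*t^{11}$, where
\begin{equation}\label{dstar}
d_*=\frac{43688}{691}-3\cdot\frac{1382}{31}+3\cdot\frac{496}{17}-17=0.0117\ldots>0 .
\end{equation}

\par\medskip\noindent
Part a). The factors of $\Psi_{\rm even}$ and $\Psi_{\rm odd}$ are $1+O(|\xi_1-1|^3)$, the term $q^3$ vanishes to third order, and $\Phi$ is even in $b$. So at $(u,\bar r(u))$ the value and the gradient are as claimed, and the Hessian of $\Phi-sk$ in $r$ is block diagonal. Its blocks are $c_0\nabla^2W$, $\nabla_z^2\Psi$ and $\partial_b^2(\Phi-sk)$. The last one is negative for large $\Lambda_2$, by (\ref{dstar}).

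\par\medskip\noindent
Part b). We have $B(\xi,0)=c_0W+O(\|z\|^2)+O(|q|^3)$. So the gradient line of $B(\cdot,0)$ from the origin runs along $\Gamma=\{(t,t^3,0):0\le t\le1\}$ and converges to its endpoint. Since $B$ is divisible by $\xi_1$ and even in $b$, we can write
\[
\partial_bB=-\xi_1\,b\,\beta(\xi,b),
\]
with $\beta$ smooth. The only linear monomial in $B$ is $c_0\xi_1\psi_1(b)$, and $\psi_1=\cosh^{-2}$. Therefore $B/\xi_1$, $\partial_{\xi_1}B$ and $\beta$ are positive on a neighbourhood of $\{0\}\times[0,1]$. This gives $B>0$ at the initial point for small $\ell$.

On $\Gamma\times\{0\}$ we have $\beta=\beta_0(t)+\Lambda_2d_*t^{10}$, where $\beta_0$ does not depend on $\Lambda_2$ and $\beta_0(0)>0$. We fix $\Lambda_2$ so large that $\beta>0$ on $\Gamma\times\{0\}$ as well.

After a change of time, the flow is $\dot\xi=\nabla_\xi B$, $\dot b=\ell^{-2}\partial_bB$. Let $\ell\to0$. On a short interval $[0,t_0]$, independent of $\ell$, we have $\xi_1\ge\kappa t$ and $\beta\ge\kappa$, so that $0\le b\le e^{-\kappa t^2/\ell^2}$. Afterwards $b$ keeps decreasing as long as $\xi$ is near $\Gamma$ and $\xi_1>0$. By Gronwall's inequality, on every bounded time interval $\xi$ converges uniformly to the gradient line above, and $b\to0$ for $t>0$.

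So $r$ enters any given neighbourhood of $\bar r(0)$ when $\ell$ is small. By a), $\bar r(0)$ is a nondegenerate local maximum of $B$. A small component of a superlevel set around it is invariant for every $\ell$ and contains no other stationary point. This proves b).
\fine

For an integer $P_0\ge1$, the \emph{limit model} has this function $\Phi$, has $\Phi_0=0$, and has
\begin{eqnarray*}
g(\omega)&=&\frac1{\sqrt2\,\sigma}\big(\tanh(b+\sigma u),\ \tanh(b-\sigma u),\ \underbrace{\tanh b,\dots,\tanh b}_{P_0}\big),\\
g_0&=&\frac1{\sqrt2\,\sigma}(1,\dots,1).
\end{eqnarray*}
We embed the scalar model in it by setting $c=0$ and $r_j=\bar r(u_j)$. At an embedded point we have $G=(s/\sqrt2)(1,-1,0,\dots,0)$ and $F=\Phi-sk$. There $E$ equals the scalar objective, and its gradient with respect to $(c,r_1,\dots,r_H)$ vanishes.

The stable neurons met by the scalar runs remain stable after the embedding. Indeed, in the coordinates $(u,r-\bar r(u))$ the Hessian of $F$ is block diagonal, with negative definite blocks $\varphi''-sk''$ and $\nabla_r^2(\Phi-sk)$.

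We now let $r$ move much faster than the other variables. For $L\in(0,1)$ we consider the flow
\begin{equation}\label{fast}
\dot c=-\mu\,\partial_cE,\quad\dot a_j=-\mu\,\partial_{a_j}E,\quad\dot u_j=-\partial_{u_j}E,\quad\dot r_j=-L^{-2}D\nabla_{r_j}E .
\end{equation}
Given $\nu\in(0,1)$, we let every new neuron start at an arbitrary point with
\begin{equation}\label{draws}
u_j\in[0,L],\qquad\xi\in[0,\ell]^{d-1},\qquad\xi_1\ge\nu\ell,\qquad b\in[0,1].
\end{equation}
In the first stage we allow arbitrary initial values $c,a_j\in[0,\sqrt\mu\,L]$. In the later stages the new neurons have $a_j=0$.

\begin{proposition}\label{sing}
For $L$ sufficiently small, all these runs of the limit model are collapsing. As $L\to0$, the endpoints of their stages converge uniformly to the embedded endpoints of the scalar run with the same schedule.
\end{proposition}
\pf
We use induction on the stages. Let $(\bar a(t),\bar u(t))$ be the current stage of the scalar run. By the induction hypothesis and Proposition \ref{capture}, the old neurons start exactly at the embedded stable neuron, their weights tend to $\bar a_j(0)$, and $c(0)=O(L)$. The matrices $\Mob$ in (\ref{fast}) are bounded below uniformly in $L$. By Proposition \ref{capture}, it is therefore enough to prove that, for each fixed $T_1>0$, the state at time $T_1$ tends to the embedding of $(\bar a(T_1),\bar u(T_1))$. Write $\tilde r_j=r_j-\bar r(u_j)$. The proof is divided into two parts.

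\par\medskip\noindent
Part a): $0\le t\le LT$, with $T$ fixed. We argue as long as the state remains in a large bounded set and the old $r_j$ remain near their initial value. The estimates will show that this is so up to time $LT$.

The variables $(c,a,u)$ have bounded speed, so they move by $O(L)$. In particular, the new weights are $O(L)$. Freeze $(c,a,u)$ at their initial values, and regard $E$ as a function of the old $r_j$. This function has a nondegenerate minimum at the initial point, uniformly in $L$. Since $E$ does not increase along the flow, the frozen function increases by at most $O(L)$. So the old $r_j$, and with them $G$, move by $O(\sqrt L)$.

Since $k(0,b)=0$, it follows that $F(u_j,\cdot)\to B$ in $C^1$ for the new neurons. In the variables $\tau=t/L$ and $\tilde a=a_j/L$, each new neuron is then uniformly close to a solution of
\[
\frac{d\tilde a}{d\tau}=\mu B(r),\qquad\frac{dr}{d\tau}=\tilde a\,D\nabla B(r),\qquad\tilde a(0)\in[0,\sqrt\mu].
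\]
Along these solutions $B$ is positive and nondecreasing, so $\tilde a$ grows at least linearly. By Proposition \ref{pot} b), $r\to\bar r(0)$. The convergence is uniform, because the initial points form a compact subset of the basin of $\bar r(0)$.

Hence, for every $\vartheta>0$ there is $T$ such that, for small $L$, at time $LT$ we have
\[
a_j>0,\qquad\|\tilde r_j\|\le\vartheta,\qquad c=O(L),\qquad(a,u)=(\bar a(0),\bar u(0))+o(1).
\]

\par\medskip\noindent
Part b): $LT\le t\le T_1$. We argue as long as $|c|$, the $\|\tilde r_j\|$ and $\|(a,u)-(\bar a(t),\bar u(t))\|$ are at most $\varrho$. We choose $\varrho$ so small that, in this tube,
\begin{equation}\label{tube}
\nabla_r^2F(\omega_j)\preceq-\kappa I,\qquad a_j(t)\ge\kappa\,(t-LT).
\end{equation}
The first inequality comes from Proposition \ref{pot} a). For the second, note that on a short fixed initial interval the new neurons have $\dot a_j\ge\mu\varphi(0)/2$ and the old weights are bounded below. After that interval all the $\bar a_j$ are bounded below, by Proposition \ref{run}.

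The Hessian of $E$ with respect to $(c,r_1,\dots,r_H)$ is the form
\[
\Big\|\delta c\,g_0+\sum_ja_j\partial_rg(\omega_j)\delta r_j\Big\|^2-\sum_ja_j\,\delta r_j^T\nabla_r^2F(\omega_j)\delta r_j .
\]
By (\ref{tube}), it is at least $\kappa(\delta c^2+\sum_ja_j\|\delta r_j\|^2)$, uniformly even when some $a_j$ are small. The corresponding gradient vanishes at $c=0$, $\tilde r=0$. Therefore
\[
c\,\partial_cE+\sum_j\tilde r_j^T\nabla_{r_j}E\ \ge\ \kappa\Big(c^2+\sum_ja_j\|\tilde r_j\|^2\Big).
\]
Let $Z=\sum_j\tilde r_j^TD^{-1}\tilde r_j$. Since the $\dot u_j$ are bounded, (\ref{fast}) gives
\begin{equation}\label{lyap}
\frac{d}{dt}\Big(\frac{c^2}{\mu}+L^2Z\Big)\le-2\kappa\Big(c^2+\sum_ja_j\|\tilde r_j\|^2\Big)+CL^2 .
\end{equation}
Thus $c=O(L)$ throughout. Moreover $|\partial_cE|\le C(|c|+\sum_ja_j\|\tilde r_j\|)$, so that
\[
\Big|\frac{d}{dt}\frac{c^2}{\mu}\Big|\le CL^2+\kappa\sum_ja_j\|\tilde r_j\|^2 ,
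\]
with the same $\kappa$ as in (\ref{lyap}). Combining this with (\ref{lyap}) and (\ref{tube}), we obtain $L^2\dot Z\le-\kappa(t-LT)Z+CL^2$. Hence
\[
Z(t)\le Z(LT)\,e^{-\kappa(t-LT)^2/(2L^2)}+CL .
\]
If $\vartheta$ is small compared with $\varrho$, the $\tilde r_j$ therefore stay strictly inside the tube. In addition, $\int\sqrt Z\,dt\to0$ and $Z(T_1)\to0$.

The equations for $(a,u)$ differ from the scalar ones by $O(|c|+\sqrt Z)$. By Gronwall's inequality, $(a,u)\to(\bar a,\bar u)$ uniformly. So the trajectory stays in the tube up to time $T_1$, and the proof is complete.
\fine

\section{The number of stages of the incremental training algorithm}\label{sec:6}
We can now state and prove the main result.

\begin{proposition}\label{main}
There is an absolute constant $C_0$ with the following property. For all $n,H_{\max}\ge1$ and $\varepsilon\in(0,1/2)$ there is a training set of $P\le C_0n$ samples, with distinct inputs in dimension $d\le C_0n$, such that:
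\begin{itemize}
\item[a)] some network with two hidden neurons has $R_{emp}<\varepsilon V$;
\item[b)] let Algorithm \ref{ita} be run with gradient flow and with any schedule such that $S\le2^n$ and $H_S\le H_{\max}$. Suppose that the second component of every drawn $w_j$ is at least $\varepsilon/H_{\max}$, an event of probability at least $1-\varepsilon$. Then every stage converges to a local minimum of the form $\gamma_\lambda(\theta^*)$, where $\theta^*$ is a one-neuron local minimum and all $\lambda_j>0$. At this point $R_{emp}>(1-\varepsilon)V$.
\end{itemize}
The same conclusions hold for all the training sets in a neighbourhood of this one.
\end{proposition}
\pf
We first construct rescaled samples $(\hat x^p,\hat y^p)$, which depend on a step $\Delta>0$. Let $e_1,\dots,e_d$ be the unit vectors, and write $\hat w=(u,\xi)$. There are three groups of samples.

The first group consists of the two inputs $\pm\sigma e_1$, with label $0$.

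The second group approximates $\Phi$. If $\mathbf i$ is a multi-index of order $l$, then $\hat w^{\mathbf i}\tanh^{(l)}(b)$ is the partial derivative $\partial^{\mathbf i}$, at $x=0$, of the function $x\mapsto\tanh(\hat w^Tx+b)$. In every monomial of $\Phi$ we replace this derivative by the forward difference quotient with step $\Delta$, which uses the $O(1)$ points $\Delta\mathbf j$ with $0\le\mathbf j\le\mathbf i$. Collecting the coefficients, we obtain $O(n)$ distinct inputs with nonnegative components, and labels of sum zero, such that
\begin{equation}\label{fd}
\frac1{2\sigma^2}\sum_p\hat y^p\tanh(\hat w^T\hat x^p+b)\ \longrightarrow\ \Phi(\omega)\qquad(\Delta\to0)
\end{equation}
in $C^2$ on compact sets.

The third group consists of the inputs $-\Delta e_2$ and $-(\Delta+\Delta')e_2$, with labels $Y$ and $-Y$. As $\Delta\to0$, we let $Y\to\infty$ so fast that the labels of the second group have norm $o(Y)$. We then let $\Delta'\to0$ so fast that $Y\Delta'\to0$. With these choices (\ref{fd}) still holds when the sum runs over all the samples.

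Let $P_0$ be the number of samples in the last two groups, which does not depend on $\Delta$. We fix $L$ as in Proposition \ref{sing}, for this $P_0$ and for $\nu=\varepsilon/H_{\max}$. The training set is
\[
x^p={\rm diag}(L,\ell,\dots,\ell)\,\hat x^p,\qquad y^p=\Lambda\hat y^p,\qquad\mbox{where }\Lambda=\frac1{\sqrt\mu\,L}.
\]
We describe a network by the variables $c/\Lambda$, $a_j/\Lambda$, $\hat w_j={\rm diag}(L,\ell,\dots,\ell)w_j$ and $b_j$. In these variables
\begin{equation}\label{risk}
R_{emp}=\frac{\Lambda^2}{P}\big(4\sigma^2E_\Delta+\|\hat y\|^2\big),\qquad V=\frac{\Lambda^2}{P}\|\hat y\|^2 .
\end{equation}
Here $E_\Delta$ is the model (\ref{model}) in which $g$ has components $\tanh(\hat w^T\hat x^p+b)/(\sqrt2\sigma)$, $g_0$ is as in the limit model, $\Phi_0=0$, and $\Phi$ is replaced by the left-hand side of (\ref{fd}). As $\Delta\to0$, this model converges to the limit model.

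The change of variables multiplies the entries of the gradient flow by $\Lambda^{-2}=\mu L^2$ for $c$ and $a_j$, by $L^2$ for $u_j$, by $\ell^2$ for $\xi$, and by $1$ for $b$. Up to a constant change of time, the gradient flow of $R_{emp}$ is thus (\ref{fast}) with $E=E_\Delta$. The draws allowed in b) become those of Proposition \ref{sing}, and they form a compact set. By Propositions \ref{sing} and \ref{persist}, all the runs are collapsing when $\Delta$ is small. By Proposition \ref{capture}, their stages end at local minima.

The values of $E_\Delta$ at these minima remain bounded as $\Delta\to0$, whereas $\|\hat y\|\to\infty$. So (\ref{risk}) gives $R_{emp}>(1-\varepsilon)V$. At most $H_{\max}$ neurons are drawn, so the stated event has probability at least $1-\varepsilon$. This proves b).

Only the samples of the third group have a negative second component. A constant plus two step functions of that component fits these two samples and vanishes at all the others. This function is a limit of two-neuron networks, and its risk is $o(V)$ by the choice of $Y$. This proves a).

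Finally, a small change of the training set is a small change of the model. The last statement therefore follows from Proposition \ref{persist} and compactness.
\fine

Taking $H_i=i$ and $H_{\max}=2^n$, we see that ITA reaches width $2^{\Omega(P)}$ without ever ending a stage with two different neurons. Taking $H_i=2^{i-1}H_1$ gives the doubly exponential width mentioned in the introduction.

\begin{remark}
Fix the training set. Part b) also holds for gradient descent with a sufficiently small constant step $t_*$. On bounded time intervals the iterates converge to the flow as $t_*\to0$. Near a collapsed point each step decreases $E$ by at least $\frac12t_*\|\nabla E\|_\Mob^2$. By (\ref{pl}), it then decreases $\sqrt{E-E'}$ by at least a constant times the length of the step. So Propositions \ref{capture} and \ref{persist} hold with $t_*$ as a further perturbation.
\end{remark}

\begin{remark}
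In \cite{dllt} a stage is stopped when the norm of the gradient falls below a tolerance. On the part of a trajectory that precedes its entry into $\mathcal U'$, this norm is bounded below. By the proof of Proposition \ref{persist}, if the tolerances are sufficiently small, every stage therefore stops as close as we wish to the local minimum described in b).
\end{remark}

We turn to the upper bound, for which we use the following form of Khovanskii's theorem (\cite{gv,kh}). Let $h_1,\dots,h_J$ be analytic functions on $\Re^N$ such that every partial derivative of $h_l$ is a polynomial of bounded degree in the coordinates and in $h_1,\dots,h_l$. Then any system of polynomial equations of bounded degree in the coordinates and in the $h_l$ defines a set with at most $2^{O(J^2)}(N+1)^{O(N+J)}$ connected components.

\begin{proposition}\label{upper}
Let the $P$ inputs be distinct. The stationary points of $R_{emp}$, over all widths, have at most $2^{O(P^4)}$ different values. Suppose that every stage of Algorithm \ref{ita} returns a stationary point, and that it strictly decreases the risk whenever its initial point is not stationary. Then, for every schedule with enough stages, $R_{emp}=0$ almost surely after $2^{O(P^4)}$ stages.
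\end{proposition}
\pf
To count the values we may replace $\Re^d$ by the span of the inputs, so that $d\le P$. Let $\varrho_p=y^p-f(x^p,\theta)$ and $F(w,b)=\sum_p\varrho_p\tanh(w^Tx^p+b)$. The point $\theta$ is stationary if and only if
\[
\sum_p\varrho_p=0,\qquad F(w_j,b_j)=0,\qquad a_j\nabla F(w_j,b_j)=0\quad\mbox{for all }j .
\]
The vector of the $P$ outputs is a linear combination of the constant vector and of at most $P-1$ of the neurons with $a_j\ne0$. Keeping only these neurons, with the corresponding coefficients, we get a stationary point with the same residuals. So it is enough to consider the widths $H<P$.

For such a width there are $O(P^2)$ variables. The equations $\nabla R_{emp}=0$ have degree at most $5$ in the variables and in the $HP$ functions $\tanh(w_j^Tx^p+b_j)$. Since $\tanh'=1-\tanh^2$, Khovanskii's theorem bounds the number of components of the stationary set by $2^{O(P^4)}$. An analytic function is constant on each component of its stationary set. This proves the first statement.

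Now let a stage end with $\varrho\ne0$. Choose $w$ such that the numbers $w^Tx^p$ are distinct. The functions $b\mapsto\tanh(w^Tx^p+b)$ then have disjoint sets of complex poles, so $F$ is not identically zero. Being analytic, $F$ is almost surely nonzero at a new neuron. The next stage thus starts from a nonstationary point, and it ends at a smaller stationary value. This can happen at most $2^{O(P^4)}$ times.
\fine

\section{Conclusions}\label{sec:7}
The argument of \cite{dllt} shows that a stage of ITA cannot return to the stationary points generated by the preceding one. We have shown that this guarantee does not extend to the whole class of inherited stationary points. With gradient flow, ITA can pass through $2^{\Omega(P)}$ copies of one-neuron local minima, whatever the number of neurons added at each stage up to a prescribed maximum width. With distinct inputs and exact stationary points, it needs at most $2^{O(P^4)}$ stages. The absence of spurious valleys in wide networks does not help in our example: the non-increasing paths that it provides first move along the manifold of duplicated neurons, and gradient flow does not follow them.

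The lower bound is a worst-case statement. The data involve widely separated scales, their dimension grows with $n$, and they depend on $H_{\max}$. The case $S=1$ shows that standard training from the same distribution also fails on them. We do not know whether the bound holds for well-scaled data, in fixed dimension, or for the L-BFGS method used in \cite{dllt}. The gap between the exponents $P$ and $P^4$ also remains open.

\end{document}
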